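# ON THE WORST-CASE ACCURACY OF SURROGATE CONSTRAINTS FOR TRUST REGION SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonconvex quadratic is minimized over a bounded intersection of $m$ possibly degenerate ellipsoids, and the constraints are relaxed to the best $K$ convex combinations of them. For ellipsoids centered at the origin, we prove that the worst-case ratio of the relaxed reduction of the objective to the true one, over all dimensions, has order $\min\{\log 2m,\sqrt{m/K}\}$ for all $1\le K\le m$. The order is the same if the origin only lies at a fixed relative depth in every ellipsoid. The case $K=1$ is the theorem of Nemirovski, Roos and Terlaky on the semidefinite relaxation. Our lower bound holds even for box constraints, and even if the semidefinite relaxation is strengthened by every quadratic inequality implied by some $K$ combinations. Thus the logarithmic order persists until $K$ exceeds $m/\log^2 m$ in order. In contrast, two combinations already give a strict improvement when the ellipsoids are nondegenerate and the semidefinite relaxation is inexact and has a unique solution.

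*Key words:* Trust region subproblem, CDT subproblem, Surrogate duality, Approximation.

## 1. Introduction

We study the problem $P$

$$\min_{d\in\mathbb R^n}\ \Phi(d)=\tfrac12 d^TBd+g^Td \tag{1.1}$$

subject to

$$h_i(d)=\|A_i^Td+c_i\|^2\le 1,\qquad i=1,\dots,m, \tag{1.2}$$

where $B$ is any symmetric matrix and the norm is Euclidean. Throughout we assume that

$$\sum_i A_iA_i^T\succ0,\qquad \gamma=\max_i\|c_i\|<1. \tag{1.3}$$

Thus the feasible region $\mathcal F$ is bounded and the origin is strictly feasible. Any strictly feasible point can be moved to the origin. We call $P$ concentric if $\gamma=0$. As usual for trust region steps, the quality of $d$ is measured by the reduction $f(d)=-\Phi(d)$, and we put $v=\max_{\mathcal F}f$.

For $m=2$, with one constraint a ball, $P$ is the CDT subproblem of Celis, Dennis and Tapia (1985). Chen and Yuan (2001) replaced its two constraints by one convex combination. They showed that the resulting problems solve the CDT subproblem unless their solution jumps across the feasible region as the weight varies. They identified the jump with the dual maximizer, and suggested combining the two solutions at the jump into an approximate step. See Ai and Zhang (2009) for a characterization of the duality gap.

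When one combination fails, it is natural to keep several. Let $W=(w_{ji})$ be a nonnegative $K\times m$ matrix with row sums one, where $1\le K\le m$. Define

$$\mathcal F_W=\Big\{d \;\Big|\; \sum_i w_{ji}h_i(d)\le1,\ j=1,\dots,K\Big\},\qquad v_K=\inf_W\ \sup_{\mathcal F_W} f. \tag{1.4}$$

For $K=1$ this is the surrogate dual, see Greenberg and Pierskalla (1970). For general $K$ it is the generalized surrogate dual, for which Müller et al. (2022) gave an algorithm. Problems with a fixed number of ellipsoids can be solved to prescribed accuracy in polynomial time, see Bienstock (2016). Dey, Muñoz and Serrano (2022) and Blekherman and Dunbar (2024) studied when combinations of three quadratic constraints describe a convex hull.

One can also use all matrices $W$ at once. Let $X(d)=\binom1d\binom1d^T$. For a quadratic function $p$, let $p\bullet X$ be the linear function of the symmetric matrix $X$ with $p\bullet X(d)=p(d)$. Define

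$$\mathcal X_K=\bigcap_W\overline{\operatorname{conv}}\{X(d)\mid d\in\mathcal F_W\},\qquad u_K=\sup_{X\in\mathcal X_K}f\bullet X. \tag{1.5}$$

This is the semidefinite relaxation together with all quadratic inequalities valid on some $\mathcal F_W$. Already $\mathcal X_2$ satisfies all cuts derived from two ellipsoids, such as those of Burer and Anstreicher (2013, 2026) and Anstreicher (2017). Clearly

$$v\le u_K\le v_K\le v_1,\qquad v_m=v. \tag{1.6}$$

The number $v_1$ is the semidefinite bound. For concentric problems, Nemirovski, Roos and Terlaky (1999) proved that the worst value of $v_1/v$ has order $\log m$. Tseng (2003) treated different centers, and Alon et al. (2006) proved the logarithmic lower bound for the discrete cube. The closest result we know for stronger relaxations is that of Benabbas and Magen (2010): on $\{\pm1\}^n$ the logarithmic gap survives $n^{\delta}$ Sherali–Adams levels, for some $\delta>0$. Their relaxation differs from (1.5), since it requires consistency between local distributions and does not combine constraints.

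How fast do $v_K$ and $u_K$ approach $v$ as $K$ grows? Put

$$\rho(m,K)=\min\Big\{\log_2(2m),\ \sqrt{m/K}\Big\}. \tag{1.7}$$

We prove that every problem satisfying (1.3) has

$$v_K\le162\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\rho(m,K)\,v, \tag{1.8}$$

and that for all $1\le K\le m$ some concentric problem, in a suitable dimension, has

$$u_K\ge10^{-7}\rho(m,K)\,v>0. \tag{1.9}$$

For fixed $\gamma$ this determines the worst-case order at every level of both hierarchies. The constants have not been optimized.

In section 2 we compare one combination with two. In section 3 we combine solutions of surrogate problems into a feasible step and prove (1.8). Section 4 constructs a polytope from a quadric over a finite field. It is used in section 5 to prove (1.9).

## 2. Properties of One and Two Surrogate Constraints

Let

$$\mathcal S=\{X\succeq0\mid X_{00}=1,\ h_i\bullet X\le1,\ i=1,\dots,m\}$$

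be the feasible set of the semidefinite relaxation. By (1.3), it is compact and $\operatorname{diag}(1,\varepsilon I)$ is strictly feasible for small $\varepsilon>0$. We write $\mathcal F_w$ when $W$ has a single row $w$. The following lemma is standard.

**Lemma 2.1.** *For every quadratic function $p$, $\ \inf_w\sup_{\mathcal F_w}p=\max_{X\in\mathcal S}p\bullet X$.*

*Proof.* The origin satisfies the constraint of $\mathcal F_w$ strictly. The S-lemma, see Pólik and Terlaky (2007), therefore gives

$$\sup_{\mathcal F_w}p=\inf_{\tau\ge0}\ \sup_d\Big\{p(d)-\tau\sum_iw_i\,(h_i(d)-1)\Big\}.$$

The infimum over $w$ is the Lagrangian dual value. This is the conic dual of the maximization over $\mathcal S$, and the two values agree by strict feasibility. ∎

So one combination never improves on the dual bound. A suitable CDT subproblem usually does, however large $m$ is.

**Theorem 2.1.** *Suppose that every $A_iA_i^T$ is positive definite, that $f\bullet X$ has a unique maximizer on $\mathcal S$, and that $v<v_1$. Then $v_2<v_1$.*

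For fixed constraints, uniqueness holds for almost every $(B,g)$, because the support function of $\mathcal S$ is differentiable almost everywhere.

*Proof.* Let $X^*$ be the maximizer. Since $v<v_1$, its rank is at least two. Hence there is an affine function $t$ with $t\bullet X^*=0$ and $t^2\bullet X^*=1$. Let $T$ be the maximum of $|t|$ on the compact set $\mathcal U=\bigcup_i\{h_i\le1\}$, and put

$$p_\pm=\tfrac12\pm Tt-t^2 .$$

Then $p_\pm\bullet X^*=-\frac12$, while $\max\{p_+,p_-\}\ge\frac12$ on $\mathcal U$.

As $\tau\to0+$, the maximizers of $(f+\tau p_\pm)\bullet X$ on $\mathcal S$ tend to $X^*$. Thus both maxima are less than $v_1$ for some $\tau>0$. By Lemma 2.1 there are weights $w^\pm$ with $f+\tau p_\pm\le v_1$ on $\mathcal F_{w^\pm}$. Every $\mathcal F_w$ is contained in $\mathcal U$. Therefore $f\le v_1-\tau/2$ on $\mathcal F_{w^+}\cap\mathcal F_{w^-}$. ∎

## 3. An Approximate Solution from Surrogate Solutions

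In a concentric problem, averaging the constraints in $K$ groups of nearly equal size gives $v_K\le\lceil m/K\rceil v$. No $W$ chosen independently of the objective can guarantee a factor below $m/K$. Indeed, let $h_i(d)=d_i^2$. Some column $i$ of $W$ has sum at most $K/m$, so $\sqrt{m/K}\,e_i\in\mathcal F_W$, and one may take $f=d_i^2$.

An adaptive choice of $W$ gains a square root. The argument applies to arbitrary seminorms, for which (1.4) and (1.5) keep their meaning.

**Theorem 3.1.** *Let $h_i(d)=|d|_i^2$, where $|\cdot|_1,\dots,|\cdot|_m$ are seminorms whose sum is a norm. Let $s=\lceil\sqrt{m/K}\rceil$. From the solutions of $s$ problems with at most $K$ surrogate constraints each, one can construct a feasible $d$ with $f(d)\ge v_K/(81s)$. In particular $v_K\le81\,s\,v$.*

The weights are chosen by a moving barrier, in the manner of Batson, Spielman and Srivastava (2012). The number $\delta_i$ below is the room left for constraint $i$. Constraints with little room are put into small groups.

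**Algorithm 3.1.** Set $\delta_i=4s$ for all $i$. For $l=1,\dots,s$, do the following.

1. Partition $\{1,\dots,m\}$ into at most $K$ groups $J$, each of which is a singleton or satisfies $\sum_{i\in J}\delta_i^{-2}\le\frac18$.
2. Let $\pi$ be the probability vector proportional to $(\delta_i+5)^{-3}$. For each group $J$, let $\pi^J$ be the probability vector on $J$ proportional to $\delta_i^{-2}$. Let $W$ have the rows $\frac12(\pi+\pi^J)$, and let $d_l$ maximize $f$ on $\mathcal F_W$.
3. Replace $\delta_i$ by $\delta_i+5-|d_l|_i$ for all $i$.

**Lemma 3.1.** *The algorithm is well defined and maintains*

$$\delta_i>0\ \text{ for all } i,\qquad \sum_i\delta_i^{-2}\le K/16. \tag{3.1}$$

*Proof.* Initially (3.1) holds because $s^2\ge m/K$. Suppose it holds at the start of an iteration.

Make each index with $\delta_i^{-2}\ge\frac1{16}$ a singleton. Add the other indices to a group one at a time, and close the group as soon as its sum of $\delta_i^{-2}$ reaches $\frac1{16}$. These sums stay below $\frac18$. Every group has a positive sum, and all but at most one have sum at least $\frac1{16}$. By (3.1) there are at most $K$ groups.

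The set $\mathcal F_W$ is compact because $\pi>0$, so $d_l$ exists. Write $r_i=|d_l|_i$ and $\eta_i=\delta_i+5$. The surrogate constraints imply

$$\sum_i\pi_ir_i^2\le2,\qquad \sum_{i\in J}\pi_i^Jr_i^2\le2 .$$

The first inequality gives $\sum_i\pi_ir_i\le\sqrt2$. The second gives $r_i\le\sqrt2$ for a singleton. In any other group $\pi^J_i\ge8\delta_i^{-2}$, so $r_i\le\delta_i/2$. In both cases $r_i\le\eta_i/2$, and the new value $\eta_i-r_i$ is positive.

By convexity, $(1-y)^{-2}\le1+6y$ on $[0,\frac12]$, and $\delta_i^{-2}\ge\eta_i^{-2}+10\eta_i^{-3}$. Hence

$$\sum_i(\eta_i-r_i)^{-2}-\sum_i\delta_i^{-2}\le\sum_i(6r_i-10)\eta_i^{-3}\le(6\sqrt2-10)\sum_i\eta_i^{-3}<0 .$$

Thus (3.1) is preserved. ∎

*Proof of Theorem 3.1.* Each $d_l$ satisfies $f(d_l)\ge v_K$. Since the final $\delta_i$ are positive,

$$\sum_{l=1}^s|d_l|_i<9s\qquad\text{for all } i. \tag{3.2}$$

Consider the quadratic form $\tilde f(d,\tau)=-\frac12d^TBd-\tau g^Td$. Choose signs $\varepsilon_l$ successively, so that the cross term between $\varepsilon_l(d_l,1)$ and the preceding partial sum is nonnegative. Then

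$$(d,\tau)=\frac1{9s}\sum_l\varepsilon_l\,(d_l,1)\qquad\text{satisfies}\qquad\tilde f(d,\tau)\ge\frac{1}{81s^2}\sum_lf(d_l)\ge\frac{v_K}{81s}.$$

By (3.2), both $d$ and $-d$ are feasible. Since $|\tau|\le1$, we have $\max\{f(d),f(-d)\}\ge\tilde f(d,\tau)$. ∎

For small $K$ we use the following result of Nemirovski, Roos and Terlaky (1999).

**Theorem 3.2.** *Let $C$ be symmetric, and let $C_1,\dots,C_k\succeq0$ have a positive definite sum. Then*

$$\max\{\operatorname{tr}CX\mid X\succeq0,\ \operatorname{tr}C_iX\le1\ \forall i\}\le2\ln(2k^2)\,\max\{x^TCx\mid x^TC_ix\le1\ \forall i\}.$$

**Theorem 3.3.** *Inequality (1.8) holds for every problem $P$ satisfying (1.3) and every $1\le K\le m$.*

*Proof.* First let $\gamma=0$. The maximum of $\tilde f$ subject to (1.2) and $\tau^2\le1$ equals $v$. Lemma 2.1 and Theorem 3.2 give

$$v_K\le v_1\le2\ln\big(2(m+1)^2\big)\,v\le5\log_2(2m)\,v .$$

Theorem 3.1 gives $v_K\le162\sqrt{m/K}\,v$. This proves (1.8) for $\gamma=0$.

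In general, mark by a superscript $0$ the problem with all $c_i$ replaced by zero. The triangle inequality gives

$$\mathcal F_W\subseteq(1+\gamma)\mathcal F_W^0,\qquad(1-\gamma)\mathcal F^0\subseteq\mathcal F .$$

For $\theta\ge1$ we have $f(\theta d)\le\theta^2\max\{f(d),f(-d)\}$. As $\mathcal F_W^0$ and $\mathcal F^0$ are symmetric, it follows that $v_K\le(1+\gamma)^2v_K^0$ and $v^0\le(1-\gamma)^{-2}v$. The concentric case now gives (1.8). ∎

## 4. A Polytope with Many Nearly Feasible Points

A simple example shows what a lower bound needs. In $\mathbb R^N$, the constraints

$$\|d\|_1\le1,\qquad R|d_j|\le1,\quad j=1,\dots,N, \tag{4.1}$$

imply $\|d\|^2\le1/R$. Yet each coordinate vector violates only its own constraint, and a few combinations cannot give a large weight to all $N$ of these constraints.

The $\ell_1$ ball is not an ellipsoid, and writing it by linear inequalities takes far more than $N$ constraints. We need a version of (4.1) that has only $O(N)$ constraints in all, with $\log N$ as small as $O(R)$. This is the main result of the section.

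**Theorem 4.1.** *Let $R\ge1$ and $\ell\ge16R$ be integers, and let $N=2^{20\ell}$. There are a Euclidean space $E$, vectors $z_1,\dots,z_N\in E$, and linear functionals $L_1,\dots,L_{m_0}$ on $E$ with $N\le m_0<2N$, such that*

i) *$1\le\|z_j\|^2\le2$, $\ |L_j(z_j)|\le2R$, and $|L_i(z_j)|\le1$ for all $i\ne j$;*

ii) *if $F\in E$ and $|L_i(F)|\le1$ for all $i$, then $\|F\|^2\le50/R$.*

The vectors $z_j$ will be characters of a finite group, restricted to a sparse subset. Shortening a code while keeping it testable is the idea of Barak et al. (2015), and testing linearity through moments of Fourier coefficients goes back to Bellare et al. (1996). We use no results from these papers.

Let $\mathbb F$ be the field with $q=2^\ell$ elements. Put $V=\mathbb F^{10}$ and $G=V\times V$, so that $|G|=N$. The characters of the additive groups $V$ and $G$ take the values $\pm1$. We write $\mathbb E$ for a uniform average, and $\hat\varphi(\chi)=\mathbb E\,\varphi\chi$. Thus $\sum_\chi\hat\varphi(\chi)^2=\mathbb E\,\varphi^2$. Let

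$$Z=\{(a,b)\in G\mid a\cdot b=0\},\qquad \nu=q\,\mathbf 1_Z .$$

Let $E$ be the space of real functions on $Z$, extended by zero to $G$, with the inner product

$$\langle F,F'\rangle=\mathbb E\,\nu FF' .$$

A character of $G$ is regarded as an element of $E$ by restriction. Then $\langle\chi,\chi'\rangle=\hat\nu(\chi\chi')$.

**Lemma 4.1.** *We have $1\le\mathbb E\,\nu\le1+q^{-9}$, and $|\hat\nu(\chi)|\le q^{-9}$ for every nontrivial $\chi$. In particular $|Z|\le2N/q$.*

*Proof.* Fix a nontrivial additive character $\psi$ of $\mathbb F$. Then $\nu(a,b)=\sum_{t\in\mathbb F}\psi(t\,a\cdot b)$, and each character of $G$ has the form $\chi(a,b)=\psi(\alpha\cdot a+\beta\cdot b)$.

The term $t=0$ contributes $1$ to $\hat\nu(\chi)$ if $\chi$ is trivial, and $0$ otherwise. For $t\ne0$, the average over $b$ vanishes unless $ta=\beta$. So this term contributes $q^{-10}\psi(\alpha\cdot\beta/t)$. Summing over $t$ proves the lemma. ∎

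Let $M$ be a uniformly random symmetric $10\times10$ matrix over $\mathbb F$ with zero diagonal. In characteristic two these are the alternating matrices, so $(a,Ma)\in Z$ for all $a\in V$. For $F\in E$, define a function on $V$ by

$$F_M(a)=F(a,Ma).$$

**Lemma 4.2.** *Suppose that*

$$|F(x)|\le1\ \text{ for all }x\in Z,\qquad |\langle F,\chi\rangle|\le1/R\ \text{ for all characters }\chi\text{ of }G. \tag{4.2}$$

*Put $\sigma=\|F\|^2$, and let $\xi$ run over the characters of $V$. Then*

$$\mathbb E_M\sum_\xi\hat F_M(\xi)^2\ge\sigma-q^{-9},\qquad \mathbb E_M\sum_\xi\hat F_M(\xi)^4\le\frac{\sigma}{R^2}+\frac3q. \tag{4.3}$$

*Proof.* Let $a_1,a_2,a_3\in V$ be linearly independent over $\mathbb F$, and write the alternating form of $M$ in a basis that begins with them. The functionals $a\mapsto a\cdot Ma_i$ are then the first three columns of a uniformly random alternating matrix. Hence $(b_1,b_2,b_3)=(Ma_1,Ma_2,Ma_3)$ is uniform on the subspace given by the six independent equations

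$$a_i\cdot b_i=0,\qquad a_i\cdot b_j+a_j\cdot b_i=0\quad(i<j). \tag{4.4}$$

In the same way, $Ma$ is uniform on $\{b\mid a\cdot b=0\}$ for $a\ne0$.

For $a\ne0$ we therefore have $\mathbb E_M F_M(a)^2=\mathbb E_b\,\nu(a,b)F(a,b)^2$. The points with $a=0$ contribute at most $q\cdot q^{-10}$ to $\sigma$. Parseval's identity gives the first inequality in (4.3).

Denote the fourth moment in (4.3) by $T$. Fourier expansion gives

$$T=\mathbb E_M\,\mathbb E_{a_1,a_2,a_3}\,F_M(a_1)F_M(a_1+a_2)F_M(a_1+a_3)F_M(a_1+a_2+a_3).$$

Put $H=\nu F$, and compare $T$ with

$$T'=\mathbb E_{x,y,z\in G}\,H(x)H(x+y)H(x+z)H(x+y+z)\,\nu(y)\nu(z).$$

Write $x=(a_1,b_1)$, $y=(a_2,b_2)$, $z=(a_3,b_3)$. Equations (4.4) hold exactly when the six points $x,\ y,\ z,\ x+y,\ x+z,\ x+y+z$ lie in $Z$. Thus the six factors $\nu$ in $T'$ multiply to $q^6$ times the indicator of (4.4). It follows that the two averages agree conditionally on any independent triple $a_1,a_2,a_3$.

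A triple is dependent with probability at most $(1+q+q^2)q^{-10}\le q^{-7}$. The two integrands are bounded in absolute value by $1$ and $q^6$. Hence

$$|T-T'|\le2/q. \tag{4.5}$$

Let $\lambda_\chi=\hat H(\chi)=\langle F,\chi\rangle$ and $S=\sum_\chi\lambda_\chi^4$. Since $\nu^2=q\nu$ and $\sigma\le\mathbb E\,\nu\le2$,

$$\sum_\chi\lambda_\chi^2=\mathbb E\,H^2=q\sigma\le2q. \tag{4.6}$$

By Lemma 4.1, every real function $\varphi$ on $G$ satisfies

$$\mathbb E_{x,z}\,\varphi(x)\varphi(x+z)\nu(z)=\sum_\chi\hat\varphi(\chi)^2\hat\nu(\chi)\le(\mathbb E\,\varphi)^2+q^{-9}\,\mathbb E\,\varphi^2 .$$

Apply this for fixed $y$ to $\varphi(x)=H(x)H(x+y)$. Here $|\varphi|\le q^2$ and $\mathbb E\,\varphi=\sum_\chi\lambda_\chi^2\chi(y)$. Multiplying by $\nu(y)$ and averaging over $y$, we get

$$T'\le\sum_{\chi,\chi'}\lambda_\chi^2\lambda_{\chi'}^2\,\hat\nu(\chi\chi')+2q^{-5}\le S+4q^{-7}+2q^{-5}. \tag{4.7}$$

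We bound $S$ by a Tomas–Stein type argument, compare Mockenhaupt and Tao (2004). Let $\Gamma=\sum_\chi\lambda_\chi^3\chi$. Then $S=\langle F,\Gamma\rangle$, so $S^2\le\sigma\|\Gamma\|^2$. By Lemma 4.1, (4.2), the Cauchy–Schwarz inequality and (4.6),

$$\|\Gamma\|^2\le\sum_\chi\lambda_\chi^6+q^{-9}\Big(\sum_\chi|\lambda_\chi|^3\Big)^2\le\frac S{R^2}+2q^{-8}S .$$

Thus $S\le\sigma/R^2+4q^{-8}$. Together with (4.5) and (4.7), this proves the second inequality in (4.3). ∎

The next lemma uses the blocking argument of Montgomery-Smith (1990).

**Lemma 4.3.** *Let $(y_\xi)$ be a finite real vector and let $\varepsilon_\xi$ be independent uniform signs. At least one of the following holds:*

a) *$\Pr\big(\sum_\xi\varepsilon_\xi y_\xi>2\big)\ge2^{-4R}$;*

b) *$\sum_\xi y_\xi^2\le32/R+3\big(\sum_\xi y_\xi^4\big)^{1/3}$.*

*Proof.* Suppose first that there are at most $R$ disjoint index sets $J$ with $\sum_J\|y_J\|>4$. Enlarging one of them, we may assume that they cover all indices.

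The sum $Y_J=\sum_{\xi\in J}\varepsilon_\xi y_\xi$ is symmetric, and $\mathbb E\,Y_J^4\le3\|y_J\|^4$. The Paley–Zygmund inequality gives $\Pr(Y_J\ge\frac12\|y_J\|)\ge\frac3{32}>2^{-4}$. By independence, a) holds.

Now suppose that there are no such sets. Call an entry large if $|y_\xi|>4/R$. Taking singletons, we see that there are fewer than $R$ large entries, and then that their absolute values sum to at most $4$. By Hölder's inequality their squares sum to at most $4^{2/3}(\sum y_\xi^4)^{1/3}$.

The squares of the other entries sum to at most $32/R$. Otherwise we could greedily form $R$ disjoint sets with $16/R^2<\|y_J\|^2\le32/R^2$, and their norms would sum to more than $4$. Thus b) holds. ∎

*Proof of Theorem 4.1.* Let $z_1,\dots,z_N$ be the characters of $G$. We use three kinds of functionals:

- $L_j(F)=R\langle F,z_j\rangle$ for $j=1,\dots,N$;
- the evaluations $F\mapsto F(x)$ for $x\in Z$;
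- $N/2$ independent copies of the random functional $L(F)=\sum_\xi\varepsilon_\xi\hat F_M(\xi)$, where both $M$ and the signs are random.

Their number is $N+|Z|+N/2<2N$.

If $F$ is a character of $G$, then $F_M$ is a character of $V$. So the functionals of the second and third kinds take the values $\pm1$ at every $z_j$. The rest of i) follows from Lemma 4.1, as $Rq^{-9}\le1$.

For ii), let $\mathcal B$ be the set of $F\in E$ that satisfy (4.2) and $\|F\|^2\ge50/R$. It suffices to show that, with positive probability, every $F\in\mathcal B$ has $L(F)>1$ for one of the sampled functionals.

Fix $F\in\mathcal B$, and let $\theta$ be the probability over $M$ that $\hat F_M$ satisfies a) of Lemma 4.3. We always have $\sum_\xi\hat F_M(\xi)^2\le1$. Lemmas 4.2 and 4.3 and Jensen's inequality give

$$\sigma\le q^{-9}+\theta+\frac{32}R+3\Big(\frac\sigma{R^2}+\frac3q\Big)^{1/3}.$$

Since $q\ge2^{16R}$, we have $q^{-9}\le1/R$ and $3/q\le R^{-3}$. If $\theta\le1/R$, it follows that $R\sigma\le34+3(R\sigma+1)^{1/3}$, which is false for $R\sigma\ge50$. Hence $\theta>1/R$, and

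$$\Pr\big(L(F)>2\big)\ge2^{-4R}/R\ge2^{-5R}. \tag{4.8}$$

Divide $[-1,1]^Z$ into $(2q^5)^{|Z|}$ cubes of side $q^{-5}$. Choose one point of $\mathcal B$ in each cube that meets $\mathcal B$. For all $F\in E$,

$$|L(F)|\le|V|^{1/2}\Big(\sum_\xi\hat F_M(\xi)^2\Big)^{1/2}\le q^5\max_Z|F| .$$

So $L$ varies by at most $1$ on a cube, and it is enough that each chosen point has $L(F)>2$ for some sampled $L$. By (4.8), this fails with probability at most

$$\exp\Big(|Z|\ln(2q^5)-2^{-5R}N/2\Big).$$

Here $|Z|\le2N/q$ and $\ln(2q^5)\le4\ell$. The exponent is therefore negative if $16\ell\cdot2^{5R}<2^\ell$. This holds because $5R\le5\ell/16$ and $16\ell<2^{11\ell/16}$ for $\ell\ge16$. ∎

## 5. The Worst-Case Ratio

We now prove the lower bound.

**Theorem 5.1.** *For all $1\le K\le m$ there is a concentric problem $P$ satisfying (1.9). It can be chosen in either of the following forms:*

a) *$\Phi(d)=-\|d\|^2$, one constraint is a ball, and all constraints are nondegenerate ellipsoids;*

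b) *$n=m$, $g=0$, and the constraints are $d_i^2\le1$ for $i=1,\dots,m$.*

The following lemma produces one matrix that lies in all the convex hulls in (1.5).

**Lemma 5.1.** *Let $g=0$ and let each $h_i$ be the square of a seminorm. Suppose that $z_1,\dots,z_N$, where $N\le m$, satisfy*

$$f(z_j)\ge1,\qquad h_j(z_j)\le t,\qquad h_i(z_j)\le1\ \ (i\ne j).$$

*If $Kt\le N$, then $u_K\ge\frac12$.*

*Proof.* Let

$$X^*=\operatorname{diag}\Big(1,\ \frac1{2N}\sum_jz_jz_j^T\Big).$$

Then $f\bullet X^*\ge\frac12$. Given $W$, put $\kappa_j=1+t\sum_{k=1}^Kw_{kj}$. Each surrogate constraint has value at most $\kappa_j$ at $z_j$, so $\pm z_j/\sqrt{\kappa_j}\in\mathcal F_W$. Moreover,

$$\sum_j\kappa_j\le N+Kt\le2N .$$

Give each of the points $\pm z_j/\sqrt{\kappa_j}$ the weight $\kappa_j/(4N)$, and give the remaining weight to the origin. The corresponding average of $X(d)$ is $X^*$. Since $W$ was arbitrary, $X^*\in\mathcal X_K$. ∎

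*Proof of Theorem 5.1.* Write $\rho=\rho(m,K)$. If $\rho<2^{12}$, any problem of the stated form with $v>0$ will do, because $u_K\ge v$. Otherwise put

$$R=\lfloor2^{-12}\rho\rfloor,\qquad \ell=\lfloor(\log_2m-1)/20\rfloor,\qquad N=2^{20\ell}.$$

Then $R\ge2^{-13}\rho$ and $2^{-21}m\le N\le m/2$. From $\log_2(2m)\ge2^{12}R$ we get $\ell\ge16R$. From $\sqrt{m/K}\ge2^{12}R$ we get

$$4R^2K\le2^{-22}m\le N. \tag{5.1}$$

Take $E$, $z_j$ and $L_i$ from Theorem 4.1, and identify $E$ isometrically with a coordinate space.

For a), use the constraints

$$\tfrac12L_i(d)^2+\tfrac14\|d\|^2\le1,\qquad i=1,\dots,m_0,$$

and $m-m_0\ge1$ copies of the ball $\frac12\|d\|^2\le1$. If $d$ is feasible, part ii) of Theorem 4.1 applies to $d/\sqrt2$. Hence $0<v\le100/R$. By part i) and (5.1), Lemma 5.1 applies with $t=4R^2$. Therefore

$$u_K\ge\frac12\ge\frac R{200}\,v\ge10^{-7}\rho\,v. \tag{5.2}$$

For b), let $L:E\to\mathbb R^m$ have the components $L_1,\dots,L_{m_0}$, followed by zeros. It is injective by part ii). With $L^+$ its Moore–Penrose inverse, let

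$$f(d)=\|L^+d\|^2-\Lambda\|d-LL^+d\|^2,\qquad d\in[-1,1]^m .$$

As $\Lambda\to\infty$, compactness shows that $v$ tends to the maximum of $\|L^+d\|^2$ on the intersection of the box with the range of $L$. This maximum is positive and at most $50/R$. So $0<v\le100/R$ for large $\Lambda$. Lemma 5.1 applies to the points $Lz_j$ with $t=4R^2$, and (5.2) follows again. ∎

Theorems 3.3 and 5.1, with (1.6), give our conclusion.

**Corollary 5.1.** *Fix $\gamma_0\in[0,1)$. Over all dimensions and all problems (1.1)–(1.3) with $m$ constraints, $\gamma\le\gamma_0$ and $v>0$, the suprema of $v_K/v$ and of $u_K/v$ both have order*

$$\min\big\{\log 2m,\ \sqrt{m/K}\big\},$$

*uniformly in $1\le K\le m$, with constants depending only on $\gamma_0$. As $m\to\infty$, they are $o(\log m)$ if and only if $K\log^2m/m\to\infty$. They are bounded if and only if $K/m$ is bounded away from zero.*

For general seminorms the logarithmic term disappears. Indeed, for $m\ge2$, apply Lemma 5.1 to (4.1) with $f=\|d\|^2$, $N=m-1$ and $R=\sqrt{N/K}$. This gives $u_K\ge\frac12\sqrt{(m-1)/K}\,v$, so Theorem 3.1 has the right order for every $K$.

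We do not claim that the dependence on $\gamma$ in (1.8) is sharp. Also, (1.5) is one round of cuts: Theorem 5.1 does not cover schemes in which derived cuts are combined again as new constraints.
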